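# Adaptive Mastermind Algorithms for Cloning String Databases from Shuffled Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asuncion and Goodrich showed that a sparse string database can be cloned from few Mastermind queries, and they suggested that its owner might defend it by permuting the scores in every response. We determine how much protection this gives. Suppose the database has $g$ strings of length $n$ over a fixed alphabet of size $c$, each within distance $d$ of a public reference, and each response is the unordered list of exact match counts. We give a randomized adaptive attack that recovers any such database, up to order, with $\tilde O(d+g\,d^{1/3})$ queries, where the tilde hides powers of $\log(ng)$. For $g\le 2^{d/2}$, we prove that this is optimal up to such factors. In the same range, nonadaptive attacks need $\tilde\Omega(g\sqrt d+g^{\log_2(c/2)})$ queries.

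## 1 Introduction

A database that answers similarity queries leaks its contents through the answers, however securely they are computed. In the *data-cloning attack* of Asuncion and Goodrich [2], Alice owns strings $X_1,\dots,X_g$ of length $n$ over $c$ colors. Each differs from a public reference $R$ in at most $d$ positions, where $1\le d\le n$. A querier, Bob, submits a string $Q$ and receives the scores

$$b(Q,X_i)=|\{j: Q[j]=X_i[j]\}|,\qquad i=1,\dots,g.$$

For fixed $c$, they show that $O(d\log(ng))$ queries reveal the whole database. Their attack follows each string from one response to the next, so every query makes progress on all $g$ strings.

Their paper closes by asking how to defeat the attack. It proposes that Alice randomly permute each response, and leaves open how much harder this makes Bob's task. We study that question. A *shuffled response* to $Q$ is the multiset $\{b(Q,X_i)\}_{i\le g}$. Bob, who knows $n,c,d$ and $R$, *clones* the database if he outputs the multiset $\{X_1,\dots,X_g\}$. Since we are evaluating a defense, we let him choose each query after seeing the earlier responses.

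### 1.1 Our Contributions

For every fixed alphabet and $g\le 2^{d/2}$, we show that the randomized query complexity of cloning from shuffled responses is

$$\tilde\Theta\big(d+g\,d^{1/3}\big).$$

Thus, up to powers of $\log(ng)$, shuffling gives no protection to a database of at most $d^{2/3}$ strings. For larger databases, Bob pays about $d^{1/3}$ queries per string.

The upper bound (Theorem 1) holds for every database, including those with repeated or heavily clustered strings. The lower bound (Theorem 2) holds for all randomized adaptive attacks. Adaptivity is necessary to meet it (Theorem 3): a nonadaptive attack pays about $\sqrt d$ queries per string or more, and its cost is superlinear in $g$ once $c\ge5$.

The exponent has a simple explanation. If Bob knows part of $k$ unrelated strings, he can design a query that moves each of their scores by about $d/\sqrt k$. They can then receive distinct scores provided $k\le d/\sqrt k$, that is, $k\le d^{2/3}$. A string with a well-separated score keeps its rank when the query changes slightly, so about $d$ further queries read all $k$ strings. The main difficulty is that, in an arbitrary database, moving some strings also moves many others, and nearby strings cannot be separated.

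## 2 Attack Scenarios

The scenarios of [2] have natural shuffled versions. A genetic database may report how many patients match a probe in each possible number of positions, with $c=4$. A recommendation site may report a histogram of agreement counts between Bob's ratings and those of its users. A social network may report an anonymous list of mutual-friend counts, a case we treat after Theorem 1.

In each scenario, Bob recovers the records without their names. Such records can often be re-identified from outside information [15]. Our attack needs exact scores, and does not cover the single-bit responses also discussed in [2].

## 3 Background and Related Work

### 3.1 Mastermind

For one secret string, the game goes back to the coin-weighing problem of Erdős and Rényi [6] and to Chvátal [4]. Martinsson and Su [14] showed that $O(n)$ adaptive queries suffice when $c=n$. Goodrich [9] used the game to attack genomic data.

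Prabhu and Woodruff [16] study several secrets with an oracle that reports only on the nearest one. When it reports the distance and queries may contain blanks, they recover $g$ binary strings with $O(gn)$ queries. Our oracle reports all the scores, and we do not use blanks.

### 3.2 Related Reconstruction Models

To our knowledge, the best bound for shuffled responses that follows from published work is $\tilde O(gd)$, for binary strings. In that case, the sum $\sum_i(\sqrt{-1})^{\,b(Q,X_i)}$ is, up to a known phase, a function of $Q$ with at most $g$ Fourier coefficients, each of degree at most $d$. Sparse Fourier algorithms [1, 12] therefore apply. For mutual-friend counts, the sparse Möbius transform of Erginbas *et al.* [7] gives the same bound. These methods extract one number from each response, whereas ours uses up to about $d^{2/3}$.

Yin *et al.* [17] and Krishnamurthy *et al.* [11] recover sparse vectors from unlabeled linear measurements. Their queries may have arbitrary real entries, which makes distinct values easy to obtain. We take from [11] the idea of aligning responses by keeping their sorted order fixed.

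Learning strings on a growing set of positions is familiar from [10, 12]. Our Gaussian walk is in the spirit of algorithmic discrepancy [3, 13]. The lower bounds use the counting method of [6] and a parity construction known from sparse interpolation [5] and discrete tomography [8].

## 4 Exploiting Adaptivity in a Data-Cloning Attack

Rename the colors in each position so that $R$ is all zeros. We call the database strings *records*; two records may be equal as strings. Put

$$\ell=\lceil C_0\,c\ln(2ng)\rceil,\qquad K=\ell^{18}d^{1/3},$$

where $C_0$ is a sufficiently large absolute constant. A spare factor of $\ell$ thus absorbs any fixed multiple of $c\ln(2ng)$.

We write "w.h.p." for probability $1-e^{-\Omega(\ell)}$, which permits union bounds over the $(ng\ell)^{O(1)}$ events we consider. We use two standard tail bounds throughout. A binomial variable of mean $m$ is w.h.p. at most $2m+\ell$. A centered subgaussian variable with variance proxy $s^2$ is w.h.p. at most $\ell s$ in absolute value.

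### 4.1 Learning the Positions in Stages

Let $I=\lceil\log_2d\rceil$. Bob assigns each position independently to block $0$ with probability $2^{-I}$, and to block $i$ with probability $2^{i-1-I}$, for $1\le i\le I$. In stage $i$, let $L'$ be block $i$ and let $L$ be the union of the earlier blocks. Write $\rho$ and $\rho'$ for Hamming distance on $L$ and $L'$. W.h.p., in every stage, all pairs of records satisfy

$$\rho'(x,x')\le2\rho(x,x')+\ell.\tag{1}$$

Indeed, in stage $0$ the left side is binomial with mean at most $2$. In later stages, a position is equally likely to be in $L$ and in $L'$. Since $e^{1/3}+e^{-2/3}<2$, we have $E\,e^{(\rho'-2\rho)/3}\le1$, and Markov's inequality applies. We assume (1) from now on.

The *profile* of $x$ consists of its restriction to $L$ and the number $w_x$ of its zeros outside $L$. Bob begins each stage knowing the multiset of profiles. For stage $0$, the query $R$ provides it. He *resolves* a record by learning its profile for the next stage, so resolving every record in the last stage clones the database.

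All queries in a stage are zero outside $L\cup L'$. Bob can therefore compute the score of a resolved record and delete it from each response. Let $U$ be the current set of unresolved records. Bob's choices depend on these records only through their profiles, so he need not tell apart records with equal profiles. An *estimate* of $x$ is a string on $L'$, and its *error* is its distance from $x$ on $L'$.

A *mixed guess* $u$ is an $|L|\times c$ matrix whose rows are probability vectors. We identify a string on $L$ with its 0-1 matrix, and write $\bar u$ for the uniform guess. Define

$$t_x(u)=w_x+\langle u,x\rangle .$$

This is the expected score of $x$ on a query drawn from $u$ on $L$ and equal to zero elsewhere. Bob can compute it without a query. Changing the guess changes $t_x-t_{x'}$ by at most $2\rho(x,x')$.

Call $u$ *balanced* if all its entries are at least $1/(2c)$. Two entries in a row then differ by at most $1/2$. Hence, replacing a balanced $u$ by a record $y$ gives

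$$t_x(y)-t_y(y)\le t_x(u)-t_y(u)-\rho(x,y)/2.\tag{2}$$

### 4.2 Reading a Record from Its Rank

Fix a string $Q$ on $L$ and a *scale* $r$ with $\ell^5\le r\le\max(K,2d)$. Put $\eta=\ell^3/r$. For $x,x'\in U$, call $x'$ a *rival* of $x$ if

$$|t_{x'}(Q)-t_x(Q)|\le8\eta\,\rho(x,x')+3\ell.$$

In particular, $x$ is its own rival.

For each color $\alpha\ne0$, Bob draws $\lceil\ell^9r\rceil$ sets $B\subseteq L'$, including each position independently with probability $\eta$. For each set, he queries the string that equals $Q$ on $L$, $\alpha$ on $B$, and zero elsewhere. We call these $O(\ell^{10}r)$ queries a *reading* of $Q$.

**Lemma 1.** *Suppose Bob has an estimate of $x\in U$ with error at most $\ell^2r$, and every rival $x'$ of $x$ has $\rho(x,x')\le r/\ell^3$. From the reading, he can w.h.p. compute an estimate of $x$ with error at most*

$$\min\Big\{\frac r2,\ \ \ell\sum_{x'\text{ rival}}\big(\rho(x,x')+\ell\big)\Big\}.$$

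*Proof.* Fix $\alpha$ and let $\phi(s)=\mathbf 1[s=\alpha]-\mathbf 1[s=0]$. The score of $x$ is $t_x(Q)+\sum_{j\in B}\phi(x_j)$.

Let $m_{x'}$ count the positions of $B$ where $x$ and $x'$ differ. The set $B$ changes their score difference by at most $2m_{x'}$. By (1), this is w.h.p. at most $8\eta\rho(x,x')+3\ell$, so no non-rival changes its order relative to $x$. Let

$$i=1+|\{x'\in U:t_{x'}(Q)>t_x(Q)\}|.$$

The $i$th largest score is then within $2\max_{x'\text{ rival}}m_{x'}$ of the score of $x$.

Let $\hat x$ be the given estimate and put $f_j=\phi(x_j)-\phi(\hat x_j)$. Bob subtracts $t_x(Q)+\sum_{j\in B}\phi(\hat x_j)$ from the $i$th largest score and clips the result to $[-5\ell^5,5\ell^5]$. Write this value as

$$F(B)=\sum_{j\in B}f_j+\xi(B).$$

Every rival has $\eta\rho'(x,x')\le3$. Hence $E\,m_{x'}^2\le4\eta\rho'(x,x')$, and w.h.p. $m_{x'}\le\ell+6$. Also, w.h.p. $|\sum_{j\in B}f_j|\le4\ell^5+2\ell$, so no clipping occurs. Therefore,

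$$E\,\xi^2\le\min\Big\{5\ell^2,\ 16\eta\sum_{x'\text{ rival}}\rho'(x,x')\Big\}+\eta,$$

where the last term covers the exceptional events.

The functions $\chi_j=(\mathbf 1[j\in B]-\eta)/(\eta(1-\eta))$ are orthogonal, and

$$E[F\chi_j]=f_j+E[\xi\chi_j].$$

Bessel's inequality gives $\sum_jE[\xi\chi_j]^2\le2E\xi^2/\eta$. So $|E[\xi\chi_j]|<1/4$ at all but $32E\xi^2/\eta$ positions.

The variable $F\chi_j$ has magnitude $O(\ell^5/\eta)$ and variance $O(\ell^{10}/\eta)$, and Bob has at least $\ell^{12}/\eta$ samples of it. By Bernstein's inequality, their average is w.h.p. within $1/4$ of its mean. Rounding thus recovers the integer $f_j$ outside the exceptional positions. The values for all colors determine $x_j$, and summing the exceptions over the $c-1$ colors gives the bound. ∎

We will use one special case twice. Suppose $u$ is balanced, $x\in U$, and $t_{x'}(u)\le t_x(u)+r/\ell^4$ for all $x'\in U$. Take $Q$ to be $x$ on $L$. By (2), a rival at distance $\rho$ satisfies $\rho/2-r/\ell^4\le\rho/4+3\ell$, so $\rho\le r/\ell^3$. Lemma 1 then reduces the error for $x$ from $\ell^2r$ to $r/2$. We call this a *direct reading* of $x$.

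### 4.3 Resolving One Record Exactly

Readings cannot separate very close records. For these, we use a local search that looks only at the top score. The record it finds need not be the one from which it starts.

**Lemma 2.** *Suppose $u$ is balanced, $x$ maximizes $t_x(u)$ over $U$, and Bob has an estimate of $x$ with error at most $\ell^2K$. Then w.h.p. he resolves some record with $O(\ell^{10}K)$ queries.*

*Proof.* Direct readings at scales $K,K/2,\dots$ reduce the error to at most $\ell^5$. Let $Q_0$ equal $x$ on $L$ and the final estimate on $L'$. Write $\operatorname{dist}$ for Hamming distance on $L\cup L'$.

Bob keeps a current query $Q$, initially $Q_0$. For $z\in U$, let $\sigma_z\le0$ be the score of $z$ minus the top score in $U$.

By (2), when the query is $x$ on $L$ and zero elsewhere, $z$ trails $x$ by at least $\rho(x,z)/2$. Copying $x$ onto $L'$ cannot reduce this lead. Using the estimate instead reduces it by at most $2\ell^5$. Since (1) gives $\operatorname{dist}(z,Q_0)\le3\rho(x,z)+2\ell^5$, initially

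$$\sigma_z\le3\ell^5-\operatorname{dist}(z,Q_0)/6.$$

To *apply* a set $T\subseteq L\cup L'$ is to add $1$ modulo $c$ to $Q$ at its positions. This changes the score of $z$ by $\Delta_z(T)-|T|$. Here a position of $T$ contributes $0$ to $\Delta_z(T)$ if $z$ agrees with $Q$ there, and $1$ or $2$ otherwise.

Say that $T$ *lifts* if $\sigma_z+\Delta_z(T)>0$ for some $z\in U$. This property is monotone and can be tested with one query. If $T$ lifts, Bob can find an inclusion-minimal lifting subset using $O(\log 2n)$ queries per element. He repeatedly searches for the shortest prefix of $T$ that lifts together with the elements already kept, and keeps its last element.

A *mutation* contains each position of $L\cup L'$ independently with probability $p=\ell^{-9}$. Bob performs at most $\ell$ rounds of the following two steps.

1. Draw $\ell^{11}$ mutations. For each one that lifts, find a minimal lifting subset and try every single color change at its positions. If a change raises the top score, make this *improvement* and restart the step.
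2. If fewer than $3/4$ of the mutations in the last batch lifted, stop. Otherwise, draw fresh mutations until one lifts, and apply a minimal lifting subset of it.

*The search stays local.* Call $z$ *close* if $\operatorname{dist}(z,Q_0)\le\ell^6$. We claim that w.h.p., after $i$ rounds,

$$\operatorname{dist}(Q,Q_0)\le2i\ell^6,\qquad \sigma_z\le3\ell^5+3i\ell-\big(\tfrac16-4ip\big)\operatorname{dist}(z,Q_0).$$

Assume this for some $i<\ell$. All top records are then close. An improvement increases no $\sigma_z$, so some close record stays on top throughout step 1, and every improvement copies one of its entries. Thus step 1 makes at most $3\ell^7$ improvements and increases $\operatorname{dist}(Q,Q_0)$ by at most $\ell^6$.

W.h.p., every mutation satisfies

$$\Delta_z(T)\le4p\operatorname{dist}(z,Q)+2\ell\le4p\operatorname{dist}(z,Q_0)+3\ell.$$

Any record witnessing a lift is therefore close, and w.h.p. differs from $Q$ in at most $2\ell$ positions of $T$. Minimal lifting subsets consequently have size at most $2\ell$. This proves the claim for $i+1$. It also bounds the number of queries in the search by $O(\ell\cdot\ell^7\cdot\ell^{11}\cdot\ell^2)=O(\ell^{21})$.

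*The search stops.* Let $q$ be the probability that a mutation lifts at the current $Q$. W.h.p., each batch estimates $q$ to within $1/8$. The potential $\Phi=\sum_{z\text{ close}}e^{\sigma_z}$ lies in $[1,g]$, and improvements do not increase it.

If step 2 applies a subset of $T$, then $q\ge5/8$, and each $\sigma_z$ increases by at most $\Delta_z(T)-1$. For close $z$,

$$E\big[e^{\Delta_z(T)-1}\mid T\text{ lifts}\big]\le\frac8{5e}\big(1+p(e^2-1)\big)^{3\ell^7}<\frac23.$$

Apart from the exceptional events above, the probability of running $\ell$ rounds without stopping is thus at most $g(2/3)^\ell$.

*The result is exact.* When the search stops, $q\le7/8$. Suppose a top record differs from $Q$ at position $j$. With probability at least $p/8$, a mutation $T$ contains $j$ while $T\setminus\{j\}$ does not lift. Such a $T$ lifts, and every lifting subset of it contains $j$. So w.h.p. the last batch would have found an improvement.

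Hence a top record equals $Q$ on $L\cup L'$. Its score gives its number of zeros elsewhere, which resolves it. ∎

### 4.4 Moving a Group of Records to the Top

We need a perturbation that separates a chosen group without moving any other record too far.

**Lemma 3.** *Let $Y$ be a set of records within $\rho$-distance $D$ of $y$. There is a centered Gaussian matrix $G$ with zero row sums, each entry of variance at most $|Y|$, such that*

$$\operatorname{Var}\langle G,x-y\rangle\le2D\rho(x,y)\quad\text{for every record }x,$$
$$\operatorname{Var}\langle G,x-x'\rangle\ge\rho(x,x')^2/4\quad\text{for }x,x'\in Y.$$

*Proof.* Regard matrices as vectors and put $M=\sum_{x\in Y}(x-y)(x-y)^{\mathsf T}$. Give $G$ covariance $\psi(M)$, where $\psi(s)=s/(1+s/D)$. Then $G$ lies in the span of the vectors $x-y$, so its row sums vanish. The upper bounds follow from $\psi(M)\preceq M$ and $\|\psi(M)\|\le D$.

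For the lower bound, let $z=x-x'$ and $\rho=\rho(x,x')\le2D$. We have $\|z\|^2=2\rho$ and $zz^{\mathsf T}/2\preceq M$. The function $\psi(s)=D-D(1+s/D)^{-1}$ preserves the semidefinite order, since inversion reverses it. Hence

$$z^{\mathsf T}\psi(M)z\ge2\rho\,\psi(\rho)\ge2\rho^2/3.\qquad∎$$

For a mixed guess $u$, a record $y$, and $r>0$, define the *neighborhood*

$$N(u,y,r)=\{x\in U:\ \rho(x,y)\le r,\ \ t_x(u)\ge t_y(u)-r\}.$$

The record $y$ itself may already be resolved. For $K<r\le2d$, set

$$k=\lceil r/K\rceil,\qquad D=10\ell r,\qquad a=\frac1{\ell^6\sqrt k},\qquad\mu=\frac{ar}{48}.$$

Since $k\le2r/K\le4d/K$, our choice of $K$ gives

$$\mu\ge\ell^3\sqrt r/68,\qquad \sqrt k\le2K/\ell^{27}.\tag{3}$$

**Lemma 4.** *Suppose the entries of $u$ are at least $3/(4c)$, and $t_x(u)\le t_y(u)+r$ for all $x\in U$. Without making queries, Bob can w.h.p. find a mixed guess $u_1$, entrywise within $2/\ell$ of $u$, and a threshold $\tau\ge-4r$, with the following properties. Write $h_x=t_x(u_1)-t_y(u_1)$, and let*

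$$Z=\{x\in U:h_x\ge\tau\},\qquad Y=\{x\in U:h_x\ge\tau-2\mu\}.$$

*(a) If $x\in U$ and $\rho(x,y)>D$, then $h_x\le-0.8\,\rho(x,y)/\ell$.*

*(b) $|Y|\le4k$.*

*(c) Either $N(u,y,r)\subseteq Z$, or $|Z|\ge k$, or some $y'\in U$ has $h_{y'}\ge\tau-5\mu$ and $|N(u_1,y',r/2)|\ge k$.*

*Proof.* The *height* of $x$ under a guess is $t_x-t_y$. Start from

$$u_0=u+(y-\bar u)/\ell.\tag{4}$$

This lowers the height of $x$ by $\rho(x,y)/\ell$. Members of $N(u,y,r)$ now have height at least $-2r$. Unresolved records outside $V=\{x\in U:\rho(x,y)\le D\}$ have height at most $-0.9\rho(x,y)/\ell$. If fewer than $2k$ unresolved records have height at least $-3r$, take $u_1=u_0$ and $\tau=-2r$.

Otherwise, Bob runs a random walk for at most $\ell^6$ steps. He sorts $V$ by current height and lets $\theta$ be the $k$th largest height. The *fringe* consists of the records after the first $k$ whose heights are at least $\theta-2\mu$. He takes a maximal family of disjoint fringe pairs, each at distance more than $r/2$. If there are fewer than $k$ pairs, he stops. Otherwise, he applies Lemma 3 to the records in $k$ of the pairs and adds $aG$ to the guess.

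Let $S$ be the sum of the $2k$ largest heights in $V$. Before a step, $S$ is at most the sum of the first $k$ heights plus $k\theta$. Afterwards, it is at least the sum of the new heights of those $k$ records and of the higher member of each pair.

The difference of the two increments in a pair has standard deviation at least $ar/4$. The larger increment therefore has mean at least $ar/(4\sqrt{2\pi})\ge4\mu$. So each step increases $S$ by at least $2k\mu$ in conditional expectation.

On the other hand, the total change in the height of each $x\in V$ is a martingale with subgaussian variance proxy $2\ell^6a^2D^2$. The expected maximum of these changes is at most $2\ell^3aD\sqrt{\ln g}$, and $S$ increases by at most $2k$ times that maximum. The expected number of steps is therefore at most

$$\frac{2\ell^3aD\sqrt{\ln g}}{\mu}=960\,\ell^4\sqrt{\ln g}\le\ell^5.$$

Thus the walk stops before its time limit with probability at least $1-1/\ell$.

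By Lemma 3, the walk w.h.p. changes each entry by at most $2/\ell^2$, and each height by at most $2\max\{D,\rho(x,y)\}/\ell^2$. Bob can check these conditions, and w.h.p. one of $\ell$ independent attempts meets them and stops in time. Let $u_1$ be its endpoint. Then (a) holds and $\theta\ge-4r$.

The unpaired fringe records are pairwise within distance $r/2$. If there are at most $k$ of them, take $\tau=\theta$, so that $|Y|\le4k$ and $|Z|\ge k$. Otherwise, take $\tau=\theta+3\mu$ and let $y'$ be one of them. Then $|Y|<k$, and all unpaired fringe records lie in $N(u_1,y',r/2)$. ∎

### 4.5 Reading the Group

Keep the notation of Lemma 4, and put $K'=K/\ell^4$. For $x\in Z$, define its *crowd* at radius $s$ by

$$C_x(s)=\{x'\in Y:\ \rho(x,x')\le s,\ \ |h_x-h_{x'}|\le3s\}.$$

Let $s_x$ be the largest $s\in\{K',2K',4K',\dots\}$ with $|C_x(s)|\ge s/K'$. It exists because $x\in C_x(K')$, and

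$$s_x\le4kK'\le8r/\ell^4.$$

The next lemma says that a record is read poorly only if it has a large crowd. That crowd will pay for reading it again.

**Lemma 5.** *Given an estimate of $y$ with error at most $r$, Bob can w.h.p. obtain an estimate of every $x\in Z$ with error at most $\ell s_x$, using $O(\ell^{11}r)$ queries in total.*

*Proof.* By Lemma 4(a), all records in $Y$ are within distance $D$ of $y$. By (1), the estimate of $y$ serves for each of them, with error at most $r+2D+\ell\le\ell^2r$.

Take $G$ from Lemma 3 for $Y$, and put $a'=a/\ell^3$. W.h.p., $u_1+a'G$ is balanced. If it is, draw $Q$ from it, independently in each position; otherwise, discard the attempt. Fix $x\in Z$. We bound its rivals under $Q$ at scale $r$.

*Records outside $Y$.* Passing from $u_1$ to $Q$ w.h.p. changes the height of a record at distance $\rho$ from $y$ by at most

$$\ell a'\sqrt{2D\rho}+\ell\sqrt\rho.$$

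By (3), this is at most $\mu/2$ when $\rho\le D$, and at most $0.1\rho/\ell$ otherwise.

A record outside $Y$ with $\rho\le D$ therefore trails $x$ by more than $\mu\ge\ell^5$. Its rival threshold is at most $16\eta D+3\ell\le\ell^5$. A record with $\rho>D$ trails $x$ by at least $0.2\rho/\ell$, which exceeds $16\eta\rho+3\ell$. So w.h.p. all rivals lie in $Y$.

*One record of $Y$.* Let $x'\in Y$ have $\rho=\rho(x,x')\ge1$. To be a rival, its score must be within $\ell^5$ of that of $x$.

Given $G$, the score difference is a constant plus $\rho$ independent terms in $\{0,\pm1\}$. Each term takes each of the values $\pm1$ with probability at least $1/(2c)$, so it can be generated as a fair sign with probability $1/c$. If $J$ terms are fair signs, every value of the sum has probability at most $(J+1)^{-1/2}$. Averaging over the binomial variable $J$ bounds this by $\sqrt{c/\rho}$.

By Hoeffding's inequality, rivalry has probability at most $2e^{-\ell^2/2}$ unless the conditional mean of the difference is within $2\ell^5\sqrt\rho$ of zero. That mean is Gaussian, with standard deviation at least $a'\rho/2$. Using (3), we obtain

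$$\Pr(x'\text{ is a rival})\le O\Big(\ell^5\sqrt{\frac c\rho}\cdot\frac{\ell^5\sqrt\rho}{a'\rho}\Big)+2e^{-\ell^2/2}\le\frac{\ell^{20}\sqrt k}{\rho}\le\frac{2K'}{\ell^3\rho}.\tag{5}$$

*Summing over $Y$.* A rival in $Y$ within distance $s\ge K'$ satisfies $|h_x-h_{x'}|\le\ell^5+2s\le3s$, so it belongs to $C_x(s)$.

For each dyadic radius $s>s_x$, this crowd has fewer than $s/K'$ members. By (5), the expected number of its rivals at distance in $(s/2,s]$ is at most $4/\ell^3$. At most $\ell$ such radii are relevant.

Also, $|C_x(s_x)|\le|C_x(2s_x)|<2s_x/K'$. Each member contributes at most $2K'/\ell^3+\ell\le3K'/\ell^3$ in expectation to the sum in Lemma 1. By Markov's inequality, with probability at least $1/2$,

$$\sum_{x'\text{ rival}}\big(\rho(x,x')+\ell\big)\le s_x\le r/\ell^3.$$

Bob makes $\ell$ independent attempts and reads each resulting $Q$. W.h.p., every $x\in Z$ satisfies this inequality for one of them, which he can recognize from the profiles. Lemma 1 gives the estimate. ∎

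### 4.6 The Complete Attack

We combine these steps in a recursive procedure, $\mathrm{Clear}(u,y,r)$. It is called only when

- $t_x(u)\le t_y(u)+r$ for all $x\in U$,
- Bob has an estimate of $y$ with error at most $r$, and
- $N(u,y,r)$ is nonempty.

If $r\le K$, Bob forms $u_0$ as in (4) and takes the highest unresolved record $x$ under it. Its height is at least $-2r$ and at most $r-\rho(x,y)/\ell$, so $\rho(x,y)\le3\ell r$. By (1), he has an estimate of $x$ with error at most $\ell^2K$. He resolves one record by Lemma 2 and returns.

If $r>K$, he does the following.

1. Apply Lemmas 4 and 5.
2. While $Z$ contains an unresolved record, take the highest unresolved record $x$ under $u_1$, which lies in $Z$, and call $\mathrm{Clear}(u_1,x,\ell s_x)$.
3. If Lemma 4(c) supplied a record $y'$, obtain an estimate of it with error at most $r/2$. Then call $\mathrm{Clear}(u_1,y',r/2)$ as long as $N(u_1,y',r/2)$ is nonempty.

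To justify step 3, note that every unresolved record now has height less than $\tau\le h_{y'}+5\mu$, and $5\mu\le r/\ell^4$. If $y'$ is resolved, Bob knows it exactly on $L'$. Otherwise, since $\rho(y,y')\le D$, a direct reading at scale $r$ gives the estimate. All recursive calls thus meet the three requirements.

To carry out a stage, Bob repeatedly chooses any $y\in U$ and calls $\mathrm{Clear}(\bar u,y,2d)$ with the all-zero estimate. These calls also meet the requirements, and their neighborhood is all of $U$.

Each child call has at most half the scale of its parent, so the recursion has depth at most $\log_2(2d)$. Every guess passed to a call therefore has entries at least $1/c-2\log_2(2d)/\ell\ge3/(4c)$, as Lemma 4 requires.

Say that a call at scale $r$ is *full* if it resolves at least $r/K$ records, counting those resolved by its descendants. Calls with $r\le K$ are full. By induction and Lemma 4(c), every call terminates, and either is full or resolves its entire neighborhood.

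Consider a call that resolves $m$ records. We claim that the scales of its children sum to at most $3Km$. The children are of three kinds.

- *Full children.* These resolve disjoint sets of records, so their scales sum to at most $Km$.
- *Other children from step 2.* A child centered at $x$, with $s_x=s$, empties $N(u_1,x,\ell s)$. All of $C_x(s)$ has then been resolved within the parent call. If a later such child has center $x'$ and the same $s$, their crowds are disjoint. Otherwise, $\rho(x,x')\le2s$ and $|h_x-h_{x'}|\le6s$, so $x'$ would already have been resolved. Since $\ell s\le\ell K'|C_x(s)|$ and there are at most $\ell$ values of $s$, these scales sum to at most $\ell^2K'm\le Km$.
- *Other children from step 3.* There is at most one, since it empties the neighborhood. In this case $m\ge k$, so its scale is at most $Km$.

Calls at the same depth resolve disjoint sets of records, and every top-level call except possibly the last is full. The scales of all calls in a stage therefore sum to at most

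$$2d+Kg+3Kg\log_2(2d)\le2d+\ell Kg.$$

A call with $r>K$ makes $O(\ell^{11}r)$ queries of its own. There are at most $g$ calls with $r\le K$, each making $O(\ell^{10}K)$ queries. Finally, there are at most $\ell$ stages, and a union bound covers all failure events. We have proved the following.

**Theorem 1.** *There is a randomized adaptive attack with the following guarantee. For every database of $g$ strings of length $n$ over $c\ge2$ colors, each within distance $d$ of $R$, it recovers the multiset of strings from shuffled responses with probability at least $1-1/(2ng)$. It uses*

$$O\big(\ell^{12}d+\ell^{31}g\,d^{1/3}\big)$$

*queries, where $\ell=O(c\log(2ng))$. Its number of real arithmetic operations and Gaussian samples is polynomial in $n$, $g$ and $c$.*

The same bound holds for shuffled overlap counts $Q\cdot x$ of binary vectors with at most $d$ ones. Writing $|x|$ for the number of ones, we have $2Q\cdot x=b(Q,x)+|x|+|Q|-n$. So it suffices to add the constant $|x|$ to $w_x$ throughout. The values $w_x$ still differ by at most $d$, and the proof is unchanged.

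## 5 Lower Bounds

Throughout this section, assume $4\le d\le n$ and $g\le2^{d/2}$, and put $\lambda=\ln(2gd)$. We consider attacks that make at most $m$ queries and succeed on every database with probability at least $2/3$.

### 5.1 Adaptive Attacks

Choose the first $d$ entries of each record independently and uniformly from $\{0,1\}$, and set the others to zero. Let $\epsilon_i\in\{\pm1\}^d$ encode record $i$. Each query determines a vector $v\in\{0,\pm1\}^d$ such that the score of record $i$ is $\langle v,\epsilon_i\rangle/2$ plus a number depending only on the query.

Let $k=\lceil d^{2/3}\rceil$ and $\tau=4d^{2/3}\sqrt\lambda$. Call the database *regular* if, for every $v$, fewer than $k$ records have $|\langle v,\epsilon_i\rangle|\ge\tau$.

Fix $v$, a set of $k$ records, and a sign for each of them. By Hoeffding's inequality, the signed sum of their inner products reaches $k\tau$ with probability at most

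$$\exp\big(-k\tau^2/(2d)\big)=\exp(-8kd^{1/3}\lambda).$$

There are at most $3^d(2g)^k\le\exp(3kd^{1/3}\lambda)$ such choices. So the database is regular with probability at least $1-e^{-5d}$.

For a regular database, a response is described by the multiplicities of the inner products in $(-\tau,\tau)$ and a list of fewer than $k$ other values. Each query therefore has at most

$$A=\min\big\{(g+1)^{2\tau+1}(2d+2)^k,\ (2d+1)^g\big\}$$

possible responses. Regularity concerns all queries at once, so this bound also holds for queries chosen adaptively.

By averaging, we may fix Bob's random choices. He then succeeds on at most $A^m$ regular multisets, each of probability at most $g!\,2^{-gd}\le2^{-gd/2}$. Success probability $2/3$ requires $A^m\ge2^{gd/2-1}$. Since $\log A=O(\min\{d^{2/3}\lambda^{3/2},\,g\log d\})$, we obtain the following.

**Theorem 2.** *For $c\ge2$, $4\le d\le n$ and $g\le2^{d/2}$, every randomized adaptive attack that clones from shuffled responses with probability at least $2/3$ needs*

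$$\Omega\Big(\frac d{\log d}+\frac{g\,d^{1/3}}{\log^{3/2}(2gd)}\Big)$$

*queries in the worst case.*

### 5.2 Nonadaptive Attacks

Suppose that $m\le gd$ queries are fixed in advance, and draw the database as above. By Hoeffding's inequality, with probability at least $5/6$, all $mg$ inner products have magnitude at most $3\sqrt{d\lambda}$. The same count now applies with $\log A=O(\sqrt d\,\lambda^{3/2})$, and gives $m=\Omega(g\sqrt d/\lambda^{3/2})$.

Larger alphabets create a further obstacle. Let $\kappa=\lfloor\log_2g\rfloor+1\le d$. Choose an independent random pair of distinct colors for each of the first $\kappa$ positions. Consider the $2^\kappa$ strings that use these colors there and are zero elsewhere. Split them into two halves by the parity of the number of positions using the larger color. Pad each half with copies of $R$ to obtain two different databases of size $g$.

If a query avoids both chosen colors at some position, exchanging those colors there is a score-preserving bijection between the halves. A fixed query thus distinguishes the databases with probability at most $(2/c)^\kappa$. If Alice holds one of the two at random, Bob succeeds with probability at most $\frac12+\frac m2(2/c)^\kappa$. Hence $m\ge\frac13(c/2)^\kappa$, and we have the following.

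**Theorem 3.** *For $c\ge2$, $4\le d\le n$ and $g\le2^{d/2}$, every randomized nonadaptive attack that clones from shuffled responses with probability at least $2/3$ needs*

$$\Omega\Big(\frac{g\sqrt d}{\log^{3/2}(2gd)}+g^{\log_2(c/2)}\Big)$$

*queries in the worst case.*

## 6 Conclusion

For a fixed alphabet, exact scores and $g\le2^{d/2}$, permuting the responses changes the cost of cloning from $\tilde\Theta(d)$ to $\tilde\Theta(d+g\,d^{1/3})$. Measuring this defense only against nonadaptive attacks can overstate its strength by a polynomial factor.

Our results are asymptotic. The logarithmic factors in Theorem 1 are large, and we make no claim that this version of the attack is practical on the data sets of [2]. Natural directions for further work are to reduce those factors, to determine how many rounds of adaptivity are needed, and to study shuffling combined with noisy scores.
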